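# An exact algorithm of softly optimal bit complexity for the generalized centro-symmetric solution of $AXB=C$ with rational data

Claude

*Autonomous unpublished manuscript*

**Abstract** Liang, You and Dai proved that an iteration of conjugate gradient type reaches a generalized centro-symmetric solution of a consistent equation $AXB=C$ in finitely many steps, provided that no rounding occurs. For rational data we remove this proviso and determine the cost of an exact solution. Suppose that all dimensions are at most $N$ and that, after denominators are cleared, the data are bounded by $2^L$, where $L\ge\log_2N$. We give a deterministic algorithm that decides consistency and, for a consistent equation, returns the exact least-norm solution or the solution nearest to a given matrix. It takes $O(\sqrt N)$ iteration steps and $\tilde O(N^4L)$ bit operations in all. The best bound known to us from earlier methods is $\tilde O(N^{\omega+2}L)$, where $\omega$ is an exponent of matrix multiplication. For $L\ge10\log_2N$ our bound is optimal up to logarithmic factors, because the solution, written entrywise as fractions, can occupy $\Omega(N^4L)$ bits.

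**Keywords** Exact algorithm · Generalized centro-symmetric solution · Least-norm solution · Optimal approximation · Bit complexity

## 1 Introduction

We begin with notation. For a matrix $F$, let $\|F\|$ be its Frobenius norm, $|F|$ the largest absolute value of its entries, and $\{F\}$ the matrix of their fractional parts. If $F$ is rational, $\operatorname{den}(F)$ is the least common denominator of its entries. Rational matrices whose denominators are prime to $M$ are *congruent modulo $M$* if $M$ divides every numerator of their difference. Logarithms are to base 2, and $\tilde O$ hides a fixed power of $\log(NL)$.

**Definition 1.1** Let $P=P^T=P^{-1}\in\mathbb R^{n\times n}$. A matrix $X$ is *generalized centro-symmetric* if $PXP=X$. These matrices form the space $CSR_P^{n\times n}$.

**Definition 1.2** For a rational matrix $F$, let $\delta(F)$ be the least common denominator of all its minors, of all orders.

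**Lemma 1.1** *Let $F,F'$ be rational matrices of suitable sizes.*

1. *If $F$ has $r$ rows, then $\operatorname{den}(F)\mid\delta(F)\mid\operatorname{den}(F)^r$.*
2. *$\delta(FF')$ divides $\delta(F)\delta(F')$.*
3. *If $F$ is a submatrix of the inverse of an integer matrix $K$, then $\delta(F)\mid\det K$.*
4. *If a prime $\ell$ does not divide $\operatorname{den}(F-F')$, then $\delta(F)$ and $\delta(F')$ contain the same power of $\ell$.*

*Proof* Part 1 is immediate. The others follow from the Cauchy–Binet formula, Jacobi's formula for the minors of an inverse, and the expansion of a minor of a sum. □

The two problems below are those of Liang, You and Dai [1].

**Problem I** Given $P$, $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{m\times p}$, find $X\in CSR_P^{n\times n}$ with
$$AXB=C.\tag{1}$$

**Problem II** If the solution set $S_E$ of Problem I is nonempty, find the matrix $\hat X\in S_E$ nearest in Frobenius norm to a given $X_0\in\mathbb R^{n\times n}$.

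We say that the data have *size $(N,L)$* when the following hold:

- $m,n,p\le N$, where $N\ge2$, and $L\ge\log N$ is an integer;
- $A,B,C,X_0$ are integer matrices, and $P=P_0/q$ with an integer matrix $P_0$ and a positive integer $q$;
- all these integers are at most $2^L$ in absolute value.

Any rational data can be scaled to this form.

The main theorem of [1] states that their iteration solves a consistent Problem I with at most $\min(mp,n^2)$ updates, if roundoff is absent. Extensions to other equations, such as [2], keep this hypothesis. Direct methods based on the generalized singular value or canonical correlation decompositions [3–5] involve irrational quantities, so in finite precision they give approximations.

We know of no published bit complexity analysis of Problem I, but two bounds follow from known methods. Storjohann's randomized solver [6], applied to the Kronecker form of (1), costs $\tilde O(N^{2\omega}L)$. Alternatively, one can reduce (1) to a Sylvester equation and run Kirrinnis's algorithm [7] modulo $O(N^2L)$ primes, at cost $\tilde O(N^{\omega+2}L)$. This exponent is $4.376$ with the Coppersmith–Winograd bound [8], and still $4.25$ with the bound announced in [9]. We lower it to $4$, which cannot be improved.

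The starting idea is Storjohann's [10]. His Las Vegas algorithm for integer matrix inversion writes the inverse, modulo the integers, as a sum of outer products whose denominators have small total length. Earlier, Eberly, Giesbrecht and Villard [11] had exploited the fact that only a few invariant factors can be large. These results do not directly give our bound. The Sylvester equation behind (1) has rational coefficients, so the classical reduction to one inversion [12] produces entries of $O(N^2L)$ bits, for which [10] costs at least the order of $N^5L$. We show instead that the essential part of the solution has $\log\delta=O(N^2L)$ and can be multiplied by a vector quickly. We then remove its denominators by rank-one corrections, chosen deterministically with the help of the residual.

We use four standard tools.

**(T1)** Multiplication, division, gcd, modular inversion and rational reconstruction for integers take softly linear time. So do reduction modulo many primes, Chinese remaindering, and the summation of fractions along a balanced tree [13, 14].

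**(T2)** Matrices of order $O(N)$ can be multiplied, and over a field inverted, in $O(N^{5/2})$ arithmetic operations [8]. For integer matrices with $\sigma$-bit entries, a product costs $\tilde O(N^{5/2}\sigma)$ bit operations. We fix one bilinear scheme with rational coefficients and never use the finitely many primes that divide its denominators.

**(T3)** For integer matrices of order $O(N)$ with $O(L)$-bit entries, fraction-free elimination [15] gives ranks, determinants, inverses, and solutions of consistent systems with $O(N)$ right-hand sides. It costs $\tilde O(N^4L)$. The numerators and the common denominator of the output have $O(NL)$ bits.

**(T4)** Over a field in which (T2) holds, a Sylvester equation of order at most $N$ whose coefficient matrices have disjoint spectra can be solved deterministically in $O(N^{5/2}\log N)$ field operations [7].

All primes used as moduli lie among the first $O(N^2L)$ primes, and so have $O(\log(NL))$ bits.

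Section 2 presents the algorithm for Problem I and proves the main theorem. Section 3 treats Problem II. Section 4 gives examples, including one that proves the lower bound.

## 2 An exact iterative method for Problem I

If $\operatorname{rank}(A,C)>\operatorname{rank}A$ or $\operatorname{rank}(B^T,C^T)>\operatorname{rank}B$, then (1) has no solution. Otherwise we may delete dependent rows of $A$ and dependent columns of $B$, together with the corresponding rows and columns of $C$, without changing $S_E$. By (T3) this costs $\tilde O(N^4L)$. The cases $A=0$ and $B=0$ are trivial, so we assume that $A$ has full row rank and $B$ has full column rank.

Define symmetric integer matrices and two linear maps by
$$G=qAA^T,\qquad G'=AP_0A^T,\qquad H=qB^TB,\qquad H'=B^TP_0B,$$
$$\mathcal G(Y)=GYH+G'YH',\qquad \mathcal T(Y)=q^2A^TYB^T+P_0A^TYB^TP_0 .$$
The matrices $G,H$ are positive definite, and $G\pm G'$, $H\pm H'$ are positive semidefinite. Hence $S=G^{-1}G'$ and $T=H'H^{-1}$ are diagonalizable with eigenvalues in $[-1,1]$, and $H+sH'$ is positive definite for $-1<s<1$.

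Let $E_s$ be the spectral projector of $S$ at $s$, taken as zero if $s$ is not an eigenvalue. Put $Z_s=E_sG^{-1}$ and $E=I-E_1-E_{-1}$. For $\varepsilon=\pm1$, let $\Omega_\varepsilon$ be the generalized inverse of $H+\varepsilon H'$ obtained by inverting a nonsingular principal submatrix of maximal order and padding with zeros. Set
$$Y'=\sum_{\varepsilon=\pm1}Z_\varepsilon C\Omega_\varepsilon,\qquad \bar Y=\sum_{|s|<1}Z_sC(H+sH')^{-1},\qquad R_1=GEG^{-1}C .$$
Lemma 2.3 will show that $\bar Y$ is rational. It is the expensive part of the solution.

The parameters are
$$b=\lceil N^{3/2}L\rceil,\qquad D=2^b,\qquad h=c_1N^2L,\qquad \beta=c_2NL .$$
By Lemma 2.2, we can fix absolute integer constants $c_1$, and then $c_2$, such that
$$\delta(\bar Y)\le2^h,\qquad |\bar Y|+8h/b\le2^\beta,\qquad 2N^2\le2^\beta,\qquad |\mathcal G(Y)|\le2^{\beta-1}|Y|\ \text{ for all }Y.\tag{2}$$
Lemma 2.3 supplies an integer $M>2^{2\beta}D^3$ that is prime to $\operatorname{den}(\bar Y)$ and has $O(b)$ bits. Call a fraction *short* if its absolute value is at most $2^\beta$ and its denominator is at most $D$ and prime to $M$. A residue modulo $M$ has at most one short representative. Rational reconstruction finds it or shows that there is none.

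At stage $k$ the algorithm has produced integer vectors $x_j,y_j$ and integers $\tau_j$ for $j<k$. Write
$$\Phi_j=\{x_jy_j^T/\tau_j\},\qquad F_k=\bar Y-\sum_{j<k}\Phi_j,\qquad F_k^\circ=\bar Y-\sum_{j<k}x_jy_j^T/\tau_j .$$
The matrices $F_k$ and $F_k^\circ$ differ by an integer matrix. Neither is formed during the iteration. We store $F_k\bmod M$, and we multiply $F_k^\circ$ and its transpose by vectors.

**Algorithm 2.1**

*Step 1.* If
$$Z_\varepsilon C\Omega_\varepsilon(H+\varepsilon H')=Z_\varepsilon C\qquad(\varepsilon=\pm1)\tag{3}$$
fails, report inconsistency. If $E=0$, return $\mathcal T(Y')$. Otherwise compute $Y'$, $R_1$ and $F_1\bmod M$, and set $k:=1$.

*Step 2.* Apply the first rule that fits.

- (a) If $\operatorname{den}(R_k)>D$, use Lemma 2.4 to find 0–1 vectors $u_0,v_0$ with $\operatorname{den}(u_0^TR_kv_0)\ge\operatorname{den}(R_k)^{1/4}$. Among the pairs $(Gu_0,Hv_0)$ and $(G'u_0,H'v_0)$, let $(u,v)$ be one that maximizes $\operatorname{den}(u^TF_k^\circ v)$.
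- (b) If some entry of $F_k\bmod M$ has no short representative, let $u,v$ be the unit vectors that select this entry.
- (c) Let $\tilde F$ be the matrix of short representatives. If $\operatorname{den}(\tilde F)\le D$, stop and return
$$X^*=\mathcal T(Y')+\mathcal T(\tilde F)+\sum_{j<k}\mathcal T(\Phi_j).\tag{4}$$
- (d) Choose a submatrix of $\tilde F$ whose common denominator lies in $(D,D^2]$. Apply Lemma 2.4 to it, and pad the resulting vectors with zeros to obtain $u,v$.

*Step 3.* Compute $a=F_k^\circ v$, $a'=(F_k^\circ)^Tu$ and $t=\operatorname{den}(u^Ta)$.

- If $\operatorname{den}(a)>t^4$, replace $u$ by a 0–1 vector with $\operatorname{den}(u^Ta)>t^2$, using Lemma 2.4, and repeat Step 3.
- Otherwise, if $\operatorname{den}(a')>t^4$, replace $v$ in the same way and repeat Step 3.

*Step 4.* Write $u^Ta=c/t$ in lowest terms. Let $e=\operatorname{lcm}(\operatorname{den}(a),\operatorname{den}(a'))=e_1e_2$, where $e_2$ is the largest divisor of $e$ prime to $t$. Put
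$$\tau=e_1^2/t,\qquad x=(ce_2^2)^{-1}(ea)\bmod\tau,\qquad y=ea'\bmod\tau.\tag{5}$$
Set $(t_k,\tau_k,x_k,y_k)=(t,\tau,x,y)$. Compute
$$R_{k+1}=R_k-\mathcal G(\Phi_k),\qquad F_{k+1}\equiv F_k-\Phi_k\pmod M,$$
increase $k$ by one, and return to Step 2.

Step 3 is an arithmetic analogue of rook pivoting. We now analyze the algorithm, starting with the reduction to $\mathcal G$.

**Lemma 2.1** *Problem I is consistent if and only if (3) holds. In that case $\mathcal G(Y')=C-R_1$ and $\mathcal G(\bar Y)=R_1$, and $\mathcal T(Y)$ is the least-norm solution for every $Y$ with $\mathcal G(Y)=C$. The matrices $Z_{\pm1},\Omega_{\pm1},E,Y',R_1$ have numerators and common denominators of $O(NL)$ bits. They can be computed, and (3) tested, in $\tilde O(N^4L)$ bit operations.*

*Proof* The map $\mathcal T/(2q^2)$ is the adjoint of $X\mapsto AXB$ on $CSR_P^{n\times n}$, and $A\mathcal T(Y)B=\mathcal G(Y)$. A consistent linear equation has exactly one solution in the range of the adjoint, namely the least-norm one. So Problem I is consistent exactly when $\mathcal G(Y)=C$ is solvable, and $\mathcal T(Y)$ is then the least-norm solution.

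From $G'Z_s=sGZ_s$ and $Z_sG'=sZ_sG$ we obtain, for all $U$ and $Y$,
$$\mathcal G(Z_sU)=GZ_sU(H+sH'),\qquad Z_s\mathcal G(Y)=Z_sGY(H+sH').$$
The second identity shows that (3) is necessary. The first gives $\mathcal G(\bar Y)=R_1$ and, under (3), $\mathcal G(Y')=G(Z_1+Z_{-1})C=C-R_1$. Thus (3) is sufficient.

Since $\mathbb R^m$ is the direct sum of the kernel and the range of $S-\varepsilon I$, the matrix $Z_\varepsilon$ is the $Z$-part of every solution of the consistent system
$$(G'-\varepsilon G)Z=0,\qquad GZ+(G'-\varepsilon G)Z'=I .$$
The remaining claims follow from (T2) and (T3). □

From now on $E\ne0$. Let $f(z)=\det(zG-G')$ and $g(z)=\det(H+zH')$. Write $f=f_0f_1$, where the monic polynomial $f_1$ collects all factors $z\pm1$. Put $d=\deg f_0\ge1$ and $g_0=f_1g$.

These are integer polynomials with coefficients of $O(NL)$ bits, and $f_0$ has leading coefficient $\det G$. The roots of $f_0$ lie in $(-1,1)$, while those of $g_0$ have modulus at least one. Hence $f_0$ and $g_0$ are coprime.

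The next lemma contains the key estimate. A single entry of $\bar Y$ may need a denominator of order $N^2L$ bits, yet all its minors together need no more.

**Lemma 2.2** *We have $|\bar Y|\le2^{O(NL)}$ and $\delta(\bar Y)\le2^{O(N^2L)}$.*

*Proof* The nonzero integer $|f_0(1)f_0(-1)|$ equals $(\det G)^2\prod(1-s^2)$, the product being taken over the roots of $f_0$. So every root satisfies $1-|s|\ge1/(2(\det G)^2)$. In the spectral norm,
$$\|Z_s\|_2\le\|G^{-1}\|_2,\qquad \|(H+sH')^{-1}\|_2\le\frac{\|H^{-1}\|_2}{1-|s|}.$$
Both $G^{-1}$ and $H^{-1}$ have norm $2^{O(NL)}$, which proves the first bound.

For the second, consider the linear map
$$(w_0,\dots,w_{d-1},w')\longmapsto(H+zH')w(z)+f_0(z)w',\qquad w(z)=\sum_{i<d}w_iz^i,$$
from $d+1$ vectors in $\mathbb Q^p$ to vector polynomials of degree at most $d$. Its matrix $K$ is a square integer matrix of order $p(d+1)$.

If the image is zero, then $g(z)w(z)=-f_0(z)\operatorname{adj}(H+zH')w'$. Since $f_0$ is prime to $g$ and $\deg w<d$, this forces $w=0$ and then $w'=0$. So $K$ is nonsingular. It has $pd$ columns of norm $2^{O(L)}$ and $p$ columns of norm $2^{O(NL)}$. Hadamard's inequality gives $|\det K|\le2^{O(N^2L)}$.

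Given $v\in\mathbb Q^p$, take the preimage of the constant polynomial $v$. Then $(H+sH')^{-1}v=w(s)$ at every root $s$ of $f_0$, and therefore
$$\bar Yv=\sum_{|s|<1}Z_sCw(s)=E\sum_{i<d}S^iG^{-1}Cw_i .$$
Thus
$$\bar Y=E\,U\operatorname{diag}(C,\dots,C)\,V,\qquad U=(G^{-1},SG^{-1},\dots,S^{d-1}G^{-1}),$$
where $V$ is a submatrix of $K^{-1}$. The matrix $U$ is the first block row of the inverse of the block bidiagonal matrix with $d$ diagonal blocks $G$ and superdiagonal blocks $-G'$. By Lemma 1.1,
$$\delta(\bar Y)\le\operatorname{den}(E)^m(\det G)^d|\det K|\le2^{O(N^2L)}.\qquad\square$$

**Lemma 2.3** *The matrix $\bar Y$ is rational. With $\tilde O(N^4L)$ bit operations one can*

1. *prepare data from which $\bar Yv$ or $\bar Y^Tu$ is computed exactly in $\tilde O(N^{7/2}L)$ bit operations, for any integer vector $v$ or $u$ with $O(L)$-bit entries;*
2. *compute an integer $M>2^{2\beta}D^3$ of $O(b)$ bits that is prime to $\operatorname{den}(\bar Y)$, together with $\bar Y\bmod M$.*

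*Proof* We obtain $f$ and $g$ from the characteristic polynomials of $S$ and $T$ modulo $O(NL)$ primes not dividing $\det G\det H$. Each prime costs $O(N^3)$ field operations. Put
$$W(z)=\operatorname{adj}(zG-G')\,C\operatorname{adj}(H+zH')=\sum_{i<m+p}W_iz^i .$$
The $W_i$ are integer matrices with $O(NL)$-bit entries. Since $(zG-G')^{-1}=\sum_sZ_s/(z-s)$, the matrix $\bar Y$ is the sum of the residues of $W/(f_0g_0)$ at the roots of $f_0$. This is a version of the classical contour formula for Sylvester equations [16].

For $i<m+p$ there are unique polynomials with
$$z^i=r_ig_0+r_i'f_0,\qquad \deg r_i<d,\qquad \deg r_i'<m+p-d .\tag{6}$$
The residues of $z^i/(f_0g_0)$ at the roots of $f_0$ are those of $r_i/f_0$. Their sum $\lambda_i$ is the coefficient of $z^{d-1}$ in $r_i$, divided by $\det G$. Hence
$$\bar Y=\sum_{i<m+p}\lambda_iW_i,\tag{7}$$
and $\bar Y$ is rational.

The linear system (6) has determinant $\pm\operatorname{Res}(f_0,g_0)(\det G)^{p-\deg g}$. Let
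$$\Delta=|\operatorname{Res}(f_0,g_0)|\,(\det G)^{p+1}\det H .$$
By Cramer's rule, $\Delta$ and all $\Delta\lambda_i$ are integers of $O(N^2L)$ bits. In particular, $\operatorname{den}(\bar Y)\mid\Delta$.

Modulo a prime not dividing the leading coefficients of $f_0$ and $g_0$, Euclid's algorithm gives the resultant in $O(N^2)$ operations. If the resultant is nonzero there, it also gives $r_0$, and then all $r_{i+1}=zr_i\bmod f_0$, within the same bound. Only $O(N^2L)$ primes have to be discarded. So $\Delta$ and the $\Delta\lambda_i$ are found in $\tilde O(N^4L)$ bit operations.

*Part 1.* We first compute $W(z)v$ modulo $O(NL)$ primes not dividing $\det G\det H$. We have
$$\operatorname{adj}(H+zH')v=g(z)H^{-1}(I+zT)^{-1}v\bmod z^p .$$
The factor $\operatorname{adj}(zG-G')$ is applied in the same way after reversing the polynomials, which leads to $(I-zS)^{-1}$. For $Q=S$ or $Q=-T$, we use repeated squaring, as in [17]:
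$$(I-zQ)^{-1}\equiv\prod_{j<r}\bigl(I+z^{2^j}Q^{2^j}\bigr)\pmod{z^{2^r}},\qquad r=\lceil\log(2N)\rceil .$$
Applying one of these factors, or a scalar polynomial, to a vector polynomial with $O(N)$ coefficients is one matrix product of order $O(N)$. So all $W_iv$ are obtained in $\tilde O(N^{7/2}L)$ bit operations.

Now cut each $\Delta\lambda_i$ into $O(N)$ pieces of $NL$ bits. The sum $\sum_i(\Delta\lambda_i)W_iv$ becomes one product of matrices of order $O(N)$ with $O(NL)$-bit entries, followed by shifts and additions. This also costs $\tilde O(N^{7/2}L)$. The transpose is handled in the same way.

*Part 2.* Let $M$ be the product of the first primes $\ell>2N$ that do not divide $\Delta\operatorname{den}(E)$, taken until $M>2^{2\beta}D^3$. There are $O(b)$ of them. Put $S_0=SE$. From $\bar Y=E\bar Y$ and $\mathcal G(\bar Y)=R_1$ we get
$$\bar Y+S_0\bar YT=EG^{-1}CH^{-1}.\tag{8}$$

Work modulo one of the primes $\ell$. Every eigenvalue $s$ of $S_0$ is zero or a root of $f_0$. Also $\det(I+sT)=g(s)/\det H$, and $f_0$ remains prime to $g$. So $I+sT$ is invertible for every such $s$, and (8) has a unique solution modulo $\ell$.

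Using $f_0$ and $g$, choose a residue $\alpha$ for which $I-\alpha S_0$ and $\alpha I+T$ are invertible. At most $m+p$ residues are excluded. The left side of (8) equals
$$(I-\alpha S_0)\bar Y+S_0\bar Y(\alpha I+T).$$
Multiplying on the left by $(I-\alpha S_0)^{-1}$ and on the right by $(\alpha I+T)^{-1}$ gives a uniquely solvable Sylvester equation. By (T4), all the primes together cost $\tilde O(N^{5/2}b)=\tilde O(N^4L)$. Reduction and Chinese remaindering cost $\tilde O(N^2b)$. □

The following lemma replaces a random choice of vectors, in the spirit of the method of conditional expectations.

**Lemma 2.4** *Let $Q$ be a rational $r\times r'$ matrix and $e=\operatorname{den}(Q)$. Suppose that $e$ and the entries of $eQ$ have at most $\sigma$ bits. In $\tilde O(rr'\sigma)$ bit operations one can find 0–1 vectors $v$ and $u$ with*
$$\operatorname{den}(Qv)\ge e^{1/2},\qquad \operatorname{den}(u^TQv)\ge e^{1/4}.$$

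*Proof* Let $q_1,\dots,q_{r'}$ be the columns of $Q$. Call a vector *full at a prime $\ell\mid e$* if its denominator contains the same power of $\ell$ as $e$ does. Factor $e=\prod_je_j$ by placing each prime power of $e$ in $e_j$, where $q_j$ is the last column that is full at that prime.

No factorization into primes is needed for this. The product $e_j\cdots e_{r'}$ is the largest divisor of $e$ prime to $\gcd_{i\ge j}(e/\operatorname{den}(q_i))$. The largest divisor of $e$ prime to an integer $\gamma$ is $e/\gcd(e,\gamma^\sigma\bmod e)$.

Choose $v_1,v_2,\dots$ in order, and let $w=\sum_{i<j}v_iq_i$. At each prime dividing $e_j$, at least one of $w$ and $w+q_j$ is full. So for one of these two vectors, the prime powers of $e_j$ at which it is full have product at least $e_j^{1/2}$. The same gcd computation identifies that vector, and this fixes $v_j$. Later columns are not full at these primes and cannot destroy fullness there. Hence $\operatorname{den}(Qv)\ge e^{1/2}$.

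Applying the procedure to the row $(Qv)^T$ gives $u$. □

**Lemma 2.5** *Let $F$ be rational, and let $u,v$ be integer vectors such that $u^TFv=c/t$ in lowest terms, with $t>1$. Put $a=Fv$ and $a'=F^Tu$, define $\tau,x,y$ by (5), and let $\Phi=\{xy^T/\tau\}$.*

1. *Every prime factor of $\tau$ divides $t$, and $\delta(F-\Phi)$ divides $\delta(F)/t$.*
2. *Given $x,y,\tau$ and integer matrices $U,V$ with $O(L)$-bit entries, all dimensions being at most $N$, one can compute $U\Phi V$ exactly in $\tilde O(N^2\log\tau+N^{5/2}L)$ bit operations.*

*Proof* We have $t\mid\operatorname{den}(a)\mid\delta(F)$, and so $t\mid e_1$. Thus $\tau$ is an integer whose prime factors divide $t$, and $ce_2^2$ is invertible modulo $\tau$. At primes not dividing $t$, Lemma 1.1(4) shows that subtracting $\Phi$ does not change $\delta$.

Let $\ell$ be a prime dividing $t$, and put $\pi=c/t$. Since
$$\frac{aa'^T}{\pi}=\frac{(ea)(ea')^T}{\tau ce_2^2},$$
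the denominator of $\Phi-aa'^T/\pi$ is prime to $\ell$. At $\ell$ we may therefore replace $F-\Phi$ by $F'=F-aa'^T/\pi$. For index sets $I,J$ of equal size,
$$\pi\det F'_{IJ}=\det\begin{pmatrix}u^TFv&(a'_J)^T\\ a_I&F_{IJ}\end{pmatrix}.$$
By the Cauchy–Binet formula, the right side is an integer combination of minors of $F$. So $c\,(\delta(F)/t)\det F'_{IJ}$ is an integer. As $\ell\nmid c$, part 1 follows.

For part 2, note that $U\Phi V$ is congruent to $(Ux)(V^Ty)^T/\tau$ modulo integer matrices. Its fractional parts therefore cost $\tilde O(N^2(\log\tau+L))$. Truncating $\Phi$ to $O(L)$ binary places and using (T2) gives every entry of $U\Phi V$ with error below $1/4$. The approximations and the fractional parts together determine the entries. □

**Lemma 2.6** *Whenever Algorithm 2.1 reaches Step 2,*
$$R_k=\mathcal G(F_k),\qquad \delta(F_k)\ \Big|\ \frac{\delta(\bar Y)}{t_1\cdots t_{k-1}},\qquad k-1\le\frac{8h}{b}.\tag{9}$$
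*If it stops at this stage, then $\mathcal G(\tilde F)=R_k$. Otherwise Step 3 is repeated $O(\log h)$ times, and*
$$t_k^8\ge\max(D,\operatorname{den}(R_k)),\qquad \tau_k\le t_k^{16}.\tag{10}$$

*Proof* We use induction on $k$. For $k=1$, (9) follows from Lemma 2.1. Assume (9) at stage $k$. Then (2) gives $|F_k|\le2^\beta$, and Lemma 1.1(1) shows that $\operatorname{den}(F_k)$ is prime to $M$. For integer vectors $u,v$, the numbers $u^TF_kv$ and $u^TF_k^\circ v$ have the same denominator, which we call $t$.

In case (a),
$$u_0^TR_kv_0=(Gu_0)^TF_k(Hv_0)+(G'u_0)^TF_k(H'v_0).$$
One of the two terms has denominator at least $\operatorname{den}(R_k)^{1/8}$. In the remaining cases $\operatorname{den}(R_k)\le D$.

In case (b), the selected entry of $F_k$ is not short, so $t>D$.

In case (c), the matrix $\mathcal G(\tilde F)-R_k=\mathcal G(\tilde F-F_k)$ is congruent to zero modulo $M$. Its common denominator is at most $D^2$, and by (2) its entries are at most $2^{2\beta}$ in absolute value. Its numerators are therefore smaller than $M$, and the matrix is zero.

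In case (d), the required submatrix exists. If some row has denominator greater than $D$, take its shortest initial segment with this property. Otherwise take the shortest initial set of rows with this property. The number $\eta=u^T\tilde Fv$ then has denominator in $(D^{1/4},D^2]$. Moreover,
$$u^TF_kv\equiv\eta\pmod M,\qquad |u^TF_kv-\eta|\le N^22^{\beta+1}\le2^{2\beta}.$$
If $t\le D^{1/4}$, the numerator of this difference would be smaller than $M$. That would give $u^TF_kv=\eta$, a contradiction. So $t>D^{1/4}$.

Thus Step 3 always starts with $t^8\ge\max(D,\operatorname{den}(R_k))$. Each replacement at least squares $t$, and $t\le\delta(F_k)\le2^h$. Hence there are $O(\log h)$ replacements. At the end $e\le t^8$, so $\tau_k\le e^2\le t_k^{16}$. This proves (10).

Apply Lemma 2.5 to $F_k^\circ$. With Lemma 1.1(4) it gives $\delta(F_{k+1})\mid\delta(F_k)/t_k$. It also shows that $\tau_k$ is prime to $M$, so the modular update is defined. Finally,
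$$2^{kb/8}\le t_1\cdots t_k\le2^h,$$
and (9) holds at stage $k+1$. □

**Theorem 2.1** *Let the data have size $(N,L)$. Algorithm 2.1, preceded by the rank tests above, decides whether Problem I is consistent. If it is, the algorithm returns the exact least-norm solution, as a matrix of reduced fractions, after $O(\sqrt N)$ updates. The computation is deterministic and takes $\tilde O(N^4L)$ bit operations.*

*Proof* Lemma 2.1 settles consistency and the case $E=0$. Otherwise, by Lemma 2.6, the algorithm stops after at most $8h/b=O(\sqrt N)$ updates. At that point
$$\mathcal G\Bigl(Y'+\tilde F+\sum_{j<k}\Phi_j\Bigr)=(C-R_1)+R_k+(R_1-R_k)=C .$$
So (4) is the least-norm solution, by Lemma 2.1.

Step 1 costs $\tilde O(N^4L)$ by Lemmas 2.1 and 2.3. For the other steps we use the following consequences of (9) and (10):
$$\sum_j\log t_j\le h,\qquad \sum_j\log\tau_j\le16h,\qquad \beta=O(b),\qquad b\le8\log t_j.\tag{11}$$
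The work at stage $k$ has three parts.

- *Vector operations.* There are $O(\log h)$ products of $F_k^\circ$ or its transpose with vectors of $O(L)$-bit integers. In each, the term from $\bar Y$ costs $\tilde O(N^{7/2}L)$ by Lemma 2.3. The terms $x_j(y_j^Tv)/\tau_j$, summed along a balanced tree, cost $\tilde O(Nh)$. The resulting entries have $O(h)$ bits, so the searches in Step 3 and the evaluation of (5) also cost $\tilde O(Nh)=\tilde O(N^3L)$.
- *Reconstruction.* Rules (b) and (d), and the test in (c), cost $\tilde O(N^2b)=\tilde O(N^{7/2}L)$.
- *Updates.* Rule (a), the formation of $\Phi_k$, and the updates of $R_k$ and $F_k\bmod M$ involve numbers of $O(\log t_k)$ bits, by (10) and (11). By Lemma 2.5(2) they cost $\tilde O(N^2\log t_k+N^{5/2}L)$. The same bound covers $\mathcal T(\Phi_k)$.

Summing over the stages gives
$$\tilde O\bigl(\sqrt N\cdot N^{7/2}L+N^2h\bigr)=\tilde O(N^4L).$$

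It remains to evaluate (4). The matrices $\mathcal T(Y')$ and $\mathcal T(\tilde F)$ cost $\tilde O(N^{5/2}b)=\tilde O(N^4L)$. Each of the $n^2$ entries of $X^*$ is then a sum of fractions of total length $O(h)$. It is added and reduced in $\tilde O(h)$ bit operations. □

**Remark 1** The proof uses only the definiteness of $G,H$, the semidefiniteness of $G\pm G'$ and $H\pm H'$, and the form of $\mathcal T$. It therefore applies to rectangular $X$ with $PXQ=X$, where $Q=Q_0/q$ is a second symmetric orthogonal matrix obeying the same size bounds. One replaces $P_0$ by $Q_0$ in $H'$ and in the last factor of $\mathcal T$. This covers the constraint $PXP=-X$, and also least-norm solutions of consistent equations $A_1X_1B_1+A_2X_2B_2=C$.

## 3 The exact solution of Problem II

**Theorem 3.1** *If the data have size $(N,L)$ and Problem I is consistent, then $\hat X$ can be computed exactly and deterministically with $O(\sqrt N)$ updates and $\tilde O(N^4L)$ bit operations.*

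*Proof* The orthogonal projection of $X_0$ onto $CSR_P^{n\times n}$ is $X_0'=(X_0+PX_0P)/2$. For $X\in S_E$,
$$\|X-X_0\|^2=\|X-X_0'\|^2+\|X_0'-X_0\|^2 .$$
Hence $2q^2(\hat X-X_0')$ is the least-norm solution of Problem I with right side $2q^2(C-AX_0'B)$. This right side is an integer matrix with $O(L)$-bit entries, so Theorem 2.1 applies. □

All corrections made by the iteration of [1] lie in the range of $\mathcal T$. Started at $X_1\in CSR_P^{n\times n}$, it therefore ends at the solution nearest to $X_1$. For rational data and a rational starting matrix, Theorem 3.1 computes exactly the matrix that this iteration would reach without roundoff.

## 4 Examples and a matching lower bound

**Example 1** This example shows the effect of one correction (5). Let
$$F=\begin{pmatrix}1/5&1/7\\1/11&1/13\end{pmatrix},\qquad u=v=\begin{pmatrix}1\\1\end{pmatrix}.$$
Then $\delta(F)=5005$ and $u^TFv=2556/5005$. Formula (5) gives
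$$\tau=5005,\qquad x=(1716,3290)^T,\qquad y=(1456,1100)^T,$$
and $\{xy^T/\tau\}=F$. A single correction removes all denominators, although $F$ has rank two.

**Example 2** Let $N\ge20$ and $L\ge10\log N$. Let $\nu$ be the largest power of two with $10\nu\le N$, and put $\theta=2^L/(2\nu)$. Let $Q$ be a Hadamard matrix of order $\nu$. By the four-square theorem there are diagonal integer matrices $D_k,D_k'$ of order $\nu$ with
$$\nu I+\sum_{k=1}^4D_k^2=\operatorname{diag}(\theta+1,\dots,\theta+\nu),\qquad \sum_{k=1}^4D_k'^2=\operatorname{diag}(1,\dots,\nu).$$
Take $P=\operatorname{diag}(I_{5\nu},-I_{5\nu})$, $A=(A_1,A_2)$ and $B^T=(B_1^T,B_2^T)$, where
$$A_1=(Q,D_1,D_2,D_3,D_4),\qquad A_2=(I,0,0,0,0),$$
$$B_1^T=(Q^T,0,0,0,0),\qquad B_2^T=(D_1',D_2',D_3',D_4',0).$$
Put $r_{ij}=\nu(\theta+i)+j$ for $1\le i,j\le\nu$. Let $C_{11}=r_{11}+1$, and let all other entries of $C$ equal one. These data have size $(N,L)$.

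**Theorem 4.1** *In Example 2, Problem I is consistent. Its least-norm solution has $\nu^2$ entries whose reduced numerators and denominators are all at least $2^{\nu^2L/5-1}$ in absolute value. Hence, for $N\ge20$ and $L\ge10\log N$, every algorithm that writes out the least-norm solution as fractions needs $\Omega(N^4L)$ bit operations in the worst case.*

*Proof* The map
$$Y\longmapsto A_1A_1^TYB_1^TB_1+A_2A_2^TYB_2^TB_2\tag{12}$$
multiplies the $(i,j)$ entry by $r_{ij}$. The least-norm solution is therefore $\operatorname{diag}(A_1^TYB_1^T,A_2^TYB_2^T)$, with $Y_{ij}=C_{ij}/r_{ij}$. Its leading $\nu\times\nu$ block is $Q^TYQ^T$. Every entry of this block has the form
$$\xi=\pm1+\sum_{i,j}\pm\frac1{r_{ij}}.$$
The $r_{ij}$ are $\kappa=\nu^2$ consecutive integers greater than $\theta$, and $\theta\ge\kappa^4$. In particular, $|\xi|\ge1/2$.

A prime greater than $\kappa$ divides at most one $r_{ij}$. So $\operatorname{den}(\xi)$ is divisible by the part of $\prod r_{ij}$ made up of such primes. We estimate this part by a well-known argument of Erdős.

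For each prime $\ell\le\kappa$, discard one number $r_*$ among the $r_{ij}$ that contains the highest power of $\ell$. At most $\kappa/2$ numbers are discarded in all. For every other $r_{ij}$, the power of $\ell$ in $r_{ij}$ divides $r_{ij}-r_*$, and the product of these differences divides $(\kappa-1)!$. Thus the primes up to $\kappa$ contribute at most $(\kappa-1)!$ to the product of the retained numbers. Since $\log\theta\ge0.9L$, we obtain
$$\operatorname{den}(\xi)\ge\frac{\theta^{\kappa/2}}{\kappa^\kappa}\ge\theta^{\kappa/4}\ge2^{\kappa L/5}.$$
The numerator is at least half as large. Finally, $\nu>N/20$. □

The numerators are long, so a common denominator does not shorten the output by more than a constant factor.

The same example shows that the step bound of [1] is attained. From the zero starting matrix, the residual of that iteration after $k$ updates is obtained by applying to $C$ a polynomial in the map (12), of degree at most $k$ and with constant term one. The $r_{ij}$ are distinct and $C$ has no zero entry. The residual therefore cannot vanish before $k=\nu^2=mp$.

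## 5 Conclusions

For rational data of size $(N,L)$, the consistency of $AXB=C$ over generalized centro-symmetric matrices can be decided deterministically in $\tilde O(N^4L)$ bit operations. For a consistent equation, the least-norm solution and the optimal approximation are obtained exactly within the same bound, with no hypothesis about roundoff. The iteration makes $O(\sqrt N)$ updates, whereas that of [1] can require order $N^2$. When $L\ge10\log N$, the bit cost matches the worst-case length of the explicit answer up to logarithmic factors.

The bounds are asymptotic and rely on fast matrix multiplication; we make no claim about practical running times. For inconsistent equations we only detect inconsistency. Whether the exact least-squares solution can be found within the same bound is left open.

## References

1. Liang, M.-L., You, C.-H., Dai, L.-F.: An efficient algorithm for the generalized centro-symmetric solution of matrix equation $AXB=C$. Numer. Algorithms **44**, 173–184 (2007)
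2. Li, Y.-C., Liu, Z.-H.: An iterative method for the generalized centro-symmetric solution of a linear matrix equation $AXB+CYD=E$. Acta Univ. Apulensis **29**, 335–346 (2012)
3. Peng, X.Y., Hu, X.Y., Zhang, L.: The reflexive and anti-reflexive solutions of the matrix equation $A^*XB=C$. J. Comput. Appl. Math. **200**, 749–760 (2007)
4. Xu, G., Wei, M., Zheng, D.: On solutions of matrix equation $AXB+CYD=F$. Linear Algebra Appl. **279**, 93–109 (1998)
5. Liao, A.-P., Bai, Z.-Z., Lei, Y.: Best approximate solution of matrix equation $AXB+CYD=E$. SIAM J. Matrix Anal. Appl. **27**, 675–688 (2005)
6. Storjohann, A.: The shifted number system for fast linear algebra on integer matrices. J. Complexity **21**, 609–650 (2005)
7. Kirrinnis, P.: Fast algorithms for the Sylvester equation $AX-XB^T=C$. Theoret. Comput. Sci. **259**, 623–638 (2001)
8. Coppersmith, D., Winograd, S.: Matrix multiplication via arithmetic progressions. J. Symbolic Comput. **9**, 251–280 (1990)
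9. OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026)
10. Storjohann, A.: On the complexity of inverting integer and polynomial matrices. Comput. Complexity **24**, 777–821 (2015)
11. Eberly, W., Giesbrecht, M., Villard, G.: On computing the determinant and Smith form of an integer matrix. In: Proc. 41st FOCS, pp. 675–685 (2000)
12. Jameson, A.: Solution of the equation $AX+XB=C$ by inversion of an $M\times M$ or $N\times N$ matrix. SIAM J. Appl. Math. **16**, 1020–1023 (1968)
13. von zur Gathen, J., Gerhard, J.: Modern Computer Algebra, 3rd edn. Cambridge University Press, Cambridge (2013)
14. Wang, X., Pan, V.Y.: Acceleration of Euclidean algorithm and rational number reconstruction. SIAM J. Comput. **32**, 548–556 (2003)
15. Bareiss, E.H.: Sylvester's identity and multistep integer-preserving Gaussian elimination. Math. Comp. **22**, 565–578 (1968)
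16. Rosenblum, M.: On the operator equation $BX-XA=Q$. Duke Math. J. **23**, 263–269 (1956)
17. Keller-Gehrig, W.: Fast algorithms for the characteristic polynomial. Theoret. Comput. Sci. **36**, 309–317 (1985)
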